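# A Short Proof of the Stationarity Theorems for Optimal Control Problems with Terminal Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Benita and Mehlitz showed that local minimizers of a linear optimal control problem with mixed control-state constraints and terminal complementarity constraints are Clarke, Mordukhovich, or strongly stationary. They assume a rank condition on the mixed constraints, a Kalman rank condition, and a matching qualification of the terminal constraints. We give an elementary proof under the same assumptions. The adjoint state and the multiplier of the mixed constraints are written down in advance and verified by a single variation. What remains is a program in $\mathbb R^n$, which a quadratic penalty settles. The same formulas yield their theorem that, under a constraint qualification, strong limits of KKT points of Scholtes's relaxation are Clarke stationary.

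**Keywords** Complementarity Constraints · Controllability · Optimal Control · Optimality Conditions · Relaxation

**Mathematics Subject Classification** 49K15 · 90C30 · 90C33

## 1 Introduction

The subject of this note is the problem

$$
\begin{aligned}
f(x(T))+\tfrac12\|x-x_d\|^2+\tfrac\sigma2\|u-u_d\|^2&\to\min_{x,u}\\
\dot x=Ax+Bu,\qquad Cx+Du&\le h\quad\text{a.e. on }(0,T),\\
x(0)=0,\qquad g(x(T))&\in K,\\
G(x(T))\ge0,\quad H(x(T))\ge0,\quad G(x(T))\cdot H(x(T))&=0,
\end{aligned}
\tag{OCTCC}
$$

where $\|\cdot\|$ is the $L^2$-norm. Two hypotheses are in force throughout. They are Assumptions 1.1 and 7.1 of Benita and Mehlitz [1], together with the rank condition that appears in each of their stationarity theorems.

**Assumption 1.1** We are given $T,\sigma>0$, matrices $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $C\in\mathbb R^{q\times n}$, $D\in\mathbb R^{q\times m}$, and square integrable functions $x_d,u_d,h$ of matching dimensions. The maps $f\colon\mathbb R^n\to\mathbb R$, $g\colon\mathbb R^n\to\mathbb R^\kappa$, and $G,H\colon\mathbb R^n\to\mathbb R^k$ are of class $C^1$, and $K\subseteq\mathbb R^\kappa$ is nonempty, closed, and convex. The pair $(x,u)$ ranges over $H^1(0,T)^n\times L^2(0,T)^m$, and local optimality refers to the norm of this space.

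**Assumption 1.2** We have $\operatorname{rank}D=q<m$. Let the columns of $Y$ form a basis of $\ker D$, and put $D^\dagger:=D^\top(DD^\top)^{-1}$, $\hat A:=A-BD^\dagger C$, and $\hat B:=BY$. We require

$$\operatorname{rank}\,[\hat B\ \ \hat A\hat B\ \cdots\ \hat A^{n-1}\hat B]=n.\tag{1}$$

If there are no mixed constraints, then $Y=I_m$, and all terms belonging to these constraints are dropped.

The main result of [1] consists of Theorems 7.2–7.5 there: a local minimizer of (OCTCC) is C-, M-, or S-stationary, depending on the qualification satisfied by the terminal constraints. Theorem 8.1 of [1] adds a convergence result for the relaxation of Scholtes [16]. Our numbering and comparisons refer to the preprint [1]; see [2, 3] for the subsequent journal articles. The proofs in [1] regard (OCTCC) as a mathematical program with complementarity constraints (MPCC) in a Banach space. They draw on the calculus of limiting normals and sequential normal compactness [13], Clarke's subdifferential, a generalized Farkas lemma, calmness of polyhedral multifunctions, and an abstract theorem on strong stationarity. Luo and Chen [10] later used Assumption 1.2 to study existence and approximation for a stochastic variant.

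For MPCCs in $\mathbb R^n$, elementary proofs of M-stationarity are due to Kanzow and Schwartz [9] and to Harder [5]. They treat finitely many scalar constraints. Thus, they do not provide a multiplier for $Cx+Du\le h$, a constraint whose ordering cone in $L^2$ has empty interior. General maximum principles for mixed constraints, such as those of Clarke and de Pinho [4], rest on substantial nonsmooth analysis.

Here, the infinite-dimensional theory is replaced by one integration by parts and one test direction, see Proposition 6.1. We first define the adjoint state and the multiplier by formulas. We then construct a feasible direction along which the derivative of the cost is at most minus the squared residual of the optimality system, so this residual must vanish. Neither separation, the open mapping theorem, nor weak compactness is needed in a function space. No result of [1] or of MPCC theory is used.

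Several ingredients are known, and they are proved below for completeness. The feedback built from $D^\dagger$ and $Y$ appears in [1, Section 7.1], and the Gramian construction is classical [8]. Solving for the multiplier of a regular mixed constraint is an old device as well, cf. [6]. The penalty argument goes back to McShane [11]; we use it in the manner of [14, Theorem 6.14] and [9, 12]. Obtaining S-stationarity from uniqueness of multipliers is standard, cf. [15]. What appears to be new is the proof of Proposition 6.1 and the resulting short route to all five theorems.

Section 2 fixes notation. Section 3 treats MPCCs in $\mathbb R^n$, and Section 4 contains two computations for linear ODEs. The stationarity systems of (OCTCC) are recalled in Section 5. The main theorem is proved in Section 6, and the relaxation scheme is handled in Section 7.

## 2 Notation and preliminaries

### 2.1 Basic notation

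We write $a\cdot b$ and $|a|$ for the Euclidean inner product and norm, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2$. Inequalities and minima of vectors are taken componentwise. The Jacobian of a map $F$ is $\nabla F$, and gradients of scalar functions are columns. Cones need not be convex.

### 2.2 Elementary facts

For $c\in K$, the normal cone, i.e. the polar of the tangent cone, is

$$N_K(c):=\{\lambda\mid\lambda\cdot(c'-c)\le0\ \text{ for all }c'\in K\}.$$

The relation $\lambda\in N_K(c)$ is evidently preserved under limits in $(c,\lambda)$. If $K$ is polyhedral, then $N_K(c)$ is generated by the normals of the inequalities active at $c$. Finitely generated cones are closed. These last two facts are needed only for affine terminal constraints.

A linear ODE with constant coefficients, an $L^2$ inhomogeneity, and a prescribed value at $0$ or at $T$ has exactly one solution in $H^1$. By variation of constants, this solution depends continuously on the inhomogeneity and the prescribed value. Point evaluations are continuous on $H^1(0,T)$.

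## 3 Stationarity for MPCCs in finite dimensions

Put $F:=(g,-G,-H)$ and

$$\Omega:=\{(c,a,b)\in K\times\mathbb R^k\times\mathbb R^k\mid a\le0,\ b\le0,\ a\cdot b=0\}.$$

The terminal constraints then read $F(x(T))\in\Omega$. For $\eta=(\lambda,\mu,\nu)$, we have

$$\nabla F(z)^\top\eta=\nabla g(z)^\top\lambda-\sum_{i=1}^k\big[\mu_i\nabla G_i(z)+\nu_i\nabla H_i(z)\big].$$

For any $y=(c,a,b)$ with $c\in K$, whether in $\Omega$ or not, define the cone

$$\mathcal W(y):=\{(\lambda,\mu,\nu)\mid\lambda\in N_K(c),\ \ \mu_ia_i=\nu_ib_i\ \text{ for all }i\}.\tag{2}$$

The relation $\eta\in\mathcal W(y)$ is preserved under limits. We also need the closed cones

$$\Sigma_C:=\{\eta\mid\forall i\colon\ \mu_i\nu_i\ge0\},\qquad\Sigma_M:=\{\eta\mid\forall i\colon\ \mu_i\nu_i=0\ \text{ or }\ \mu_i,\nu_i\ge0\}.$$

Fix $\bar z$ with $\bar y:=F(\bar z)\in\Omega$. Let $I^{+0}$, $I^{0+}$, and $I^{00}$ collect the indices with $G_i(\bar z)>0$, with $H_i(\bar z)>0$, and with $G_i(\bar z)=H_i(\bar z)=0$, respectively. At $\bar y$, the equations in (2) say precisely that $\mu_i=0$ on $I^{+0}$ and $\nu_i=0$ on $I^{0+}$. For such multipliers, $\Sigma_C$ and $\Sigma_M$ restrict only the indices in $I^{00}$. Hence, the following are the usual multiplier sets.

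**Definition 3.1** The cones of weak, Clarke, Mordukhovich, and strong multipliers at $\bar z$ are

$$
\begin{aligned}
\Lambda_W&:=\mathcal W(\bar y),&\Lambda_C&:=\Lambda_W\cap\Sigma_C,\\
\Lambda_M&:=\Lambda_W\cap\Sigma_M,&\Lambda_S&:=\{\eta\in\Lambda_W\mid\forall i\in I^{00}\colon\ \mu_i,\nu_i\ge0\}.
\end{aligned}
$$

For a cone $\Lambda$, the constraint qualification $\mathrm{CQ}(\Lambda)$ is the implication

$$\nabla F(\bar z)^\top\eta=0,\quad\eta\in\Lambda\quad\Longrightarrow\quad\eta=0.$$

We have $\Lambda_S\subseteq\Lambda_M\subseteq\Lambda_C\subseteq\Lambda_W\subseteq\Lambda_W-\Lambda_W$, and a larger cone gives a stronger qualification. Conditions (36), (37), and (38) of [1] are $\mathrm{CQ}(\Lambda_C)$, $\mathrm{CQ}(\Lambda_M)$, and $\mathrm{CQ}(\Lambda_W-\Lambda_W)$, respectively.

**Lemma 3.1** *Let $\Sigma$ be a closed cone such that $\mathrm{CQ}(\Lambda_W\cap\Sigma)$ holds. Suppose that $z^r\to\bar z$, $y^r\to\bar y$, $\eta^r\in\mathcal W(y^r)\cap\Sigma$, and $\nabla F(z^r)^\top\eta^r\to d$. Then $d=\nabla F(\bar z)^\top\eta$ for some $\eta\in\Lambda_W\cap\Sigma$.*

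*Proof* If $|\eta^r|\to\infty$ along a subsequence, then an accumulation point of $\eta^r/|\eta^r|$ along it violates the constraint qualification. So $\{\eta^r\}$ is bounded, and any of its accumulation points serves as $\eta$. □

**Proposition 3.1** *Let $\bar z$ be a local minimizer of a $C^1$ function $\varphi\colon\mathbb R^n\to\mathbb R$ subject to $F(z)\in\Omega$. Then the equation*

$$\nabla F(\bar z)^\top\eta=-\nabla\varphi(\bar z)\tag{3}$$

*has a solution*

1. *in $\Lambda_M$, if $\mathrm{CQ}(\Lambda_M)$ holds;*
2. *in $\Lambda_M$, if $F$ is affine and $K$ is polyhedral;*
3. *in $\Lambda_S$, if $\mathrm{CQ}(\Lambda_W-\Lambda_W)$ holds.*

*Proof* Choose a closed ball $\mathbb B$ around $\bar z$ on which $\bar z$ is optimal. For $r\in\mathbb N$, let $(z^r,y^r)$ minimize

$$\varphi(z)+|z-\bar z|^2+\tfrac r2|F(z)-y|^2$$

over $\mathbb B\times\Omega$; the sublevel sets are compact. Comparison with $(\bar z,\bar y)$ shows that the minimum is at most $\varphi(\bar z)$. Therefore $F(z^r)-y^r\to0$, and each accumulation point $z$ of $\{z^r\}$ is feasible and satisfies $\varphi(z)+|z-\bar z|^2\le\varphi(\bar z)\le\varphi(z)$. Thus $z^r\to\bar z$ and $y^r\to\bar y$.

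Put $\eta^r:=r(F(z^r)-y^r)$. For large $r$, the point $z^r$ is interior to $\mathbb B$, and so

$$\nabla F(z^r)^\top\eta^r=-\nabla\varphi(z^r)-2(z^r-\bar z)\to-\nabla\varphi(\bar z).\tag{4}$$

Minimality in $y$ gives $\eta^r\cdot(y-y^r)\le0$ whenever the segment from $y^r=(c^r,a^r,b^r)$ to $y$ lies in $\Omega$. We use three kinds of segments.

- Moving $c^r$ within $K$ yields $\lambda^r\in N_K(c^r)$.
- A negative entry $a_i^r$ can be moved in both directions, so then $\mu_i^r=0$. Likewise, $b_i^r<0$ forces $\nu_i^r=0$.
- If $b_i^r=0$, then $a_i^r$ can be decreased, so $\mu_i^r\ge0$. Likewise, $a_i^r=0$ forces $\nu_i^r\ge0$.

The first two observations give $\eta^r\in\mathcal W(y^r)$, and the last two give $\eta^r\in\Sigma_M$.

*Assertion 1.* Apply Lemma 3.1 to (4) with $\Sigma=\Sigma_M$.

*Assertion 2.* For large $r$, each of the finitely many inequalities describing $\Omega$ that is strict at $\bar y$ is strict at $y^r$. Hence $\eta^r\in\Lambda_M$. The set $\Lambda_M$ is a finite union of finitely generated cones, so its image under the constant matrix $\nabla F^\top$ is closed. By (4), this image contains $-\nabla\varphi(\bar z)$.

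*Assertion 3.* By assertion 1, equation (3) has a solution $\eta\in\Lambda_W$. By $\mathrm{CQ}(\Lambda_W-\Lambda_W)$, it is the only one in $\Lambda_W$. Fix $i\in I^{00}$ and repeat the penalization with $\{y\in\Omega\mid b_i=0\}$ in place of $\Omega$. Relation (4) and the first two observations remain valid, and now $\mu_i^r\ge0$ for all $r$. Lemma 3.1 with the half-space $\Sigma=\{\mu_i\ge0\}$ provides a solution of (3) in $\Lambda_W\cap\Sigma$, which must be $\eta$. So $\mu_i\ge0$, and $\nu_i\ge0$ follows by symmetry. □

## 4 On trajectories of the linear ODE

A *trajectory* is a pair $(w,v)\in H^1(0,T)^n\times L^2(0,T)^m$ with $\dot w=Aw+Bv$ and $w(0)=0$. The first lemma allows us to move the endpoint of a trajectory without affecting the mixed constraints.

**Lemma 4.1** *There are smooth functions $X\colon[0,T]\to\mathbb R^{n\times n}$ and $U\colon[0,T]\to\mathbb R^{m\times n}$ with*

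$$\dot X=AX+BU,\qquad X(0)=0,\qquad X(T)=I_n,\qquad CX+DU=0.\tag{5}$$

*Proof* Let $\Gamma:=\int_0^T\exp(t\hat A)\hat B\hat B^\top\exp(t\hat A^\top)\,dt$. If $z\cdot\Gamma z=0$, then $z^\top\exp(t\hat A)\hat B$ vanishes on $[0,T]$. Differentiating at $t=0$ gives $z^\top\hat A^j\hat B=0$ for all $j\ge0$, so $z=0$ by (1). Thus $\Gamma$ is invertible. Set

$$V(t):=\hat B^\top\exp((T-t)\hat A^\top)\Gamma^{-1},\qquad X(t):=\int_0^t\exp((t-\tau)\hat A)\hat BV(\tau)\,d\tau,$$

and $U:=YV-D^\dagger CX$. Then $\dot X=\hat AX+\hat BV=AX+BU$, $X(T)=\Gamma\Gamma^{-1}=I_n$, and $DU=-CX$. □

We keep $X$ and $U$ fixed from now on. Let $Q(x,u):=\frac12\|x-x_d\|^2+\frac\sigma2\|u-u_d\|^2$, so that

$$Q'(x,u)[w,v]=\langle x-x_d,w\rangle+\sigma\langle u-u_d,v\rangle.$$

**Lemma 4.2** *Given $(x,u)$, let $p\in H^1(0,T)^n$ and $\rho\in L^2(0,T)^q$ satisfy the adjoint equation*

$$\dot p+A^\top p+C^\top\rho+x-x_d=0,\tag{6}$$

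*and put $e:=\sigma(u-u_d)+B^\top p+D^\top\rho$. Then every trajectory $(w,v)$ satisfies*

$$Q'(x,u)[w,v]+p(T)\cdot w(T)+\langle\rho,Cw+Dv\rangle=\langle e,v\rangle.\tag{7}$$

*Proof* Integrate $\frac{d}{dt}(p\cdot w)=(B^\top p)\cdot v-\rho\cdot Cw-(x-x_d)\cdot w$ over $(0,T)$ and insert the definition of $e$. □

## 5 The stationarity systems of (OCTCC)

For a pair $(x,u)$, we denote by $s:=h-Cx-Du$ the slack of the mixed constraints. Besides (6), the optimality systems contain the pointwise conditions

$$\sigma(u-u_d)+B^\top p+D^\top\rho=0,\qquad\min(\rho,s)=0\qquad\text{a.e. on }(0,T).\tag{8}$$

For $s\ge0$, the second equation means $\rho\ge0$ and $\rho\cdot s=0$.

**Definition 5.1** Let $(\bar x,\bar u)$ be feasible for (OCTCC), and put $\bar z:=\bar x(T)$. The point is *W-, C-, M-,* or *S-stationary* if there are $p\in H^1(0,T)^n$ and $\rho\in L^2(0,T)^q$ which solve (6) and (8) at $(\bar x,\bar u)$ and satisfy

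$$p(T)=\nabla f(\bar z)+\nabla F(\bar z)^\top\eta\tag{9}$$

for some $\eta$ in $\Lambda_W$, $\Lambda_C$, $\Lambda_M$, or $\Lambda_S$, respectively.

**Remark 5.1** These are the systems of [1, Section 6], where they are derived from stationarity of the Lagrangian

$$f(x(T))+Q(x,u)+\langle\rho,Cx+Du-h\rangle+\eta\cdot F(x(T))$$

as a function of $u$ alone. The two formulations agree by Lemma 4.2. Indeed, given $\rho$ and $\eta$, define $p$ by (6) and (9). The derivative of the Lagrangian in the direction $v$ is then the left-hand side of (7), so its gradient is $e$.

## 6 Optimality conditions for (OCTCC)

### 6.1 Reduction to the terminal state

To any pair $(x,u)$ we assign a candidate $(p,\rho)=:\Pi(x,u)$ by requiring (6) and

$$p(T)=-\int_0^T\big[X^\top(x-x_d)+\sigma U^\top(u-u_d)\big]\,dt,\qquad\rho=-(D^\dagger)^\top\big(\sigma(u-u_d)+B^\top p\big).\tag{10}$$

Substituting $\rho$ into (6) leaves a linear terminal value problem for $p$. Hence $\Pi$ is well defined and continuous from $H^1\times L^2$ to $H^1\times L^2$. With $e$ as in Lemma 4.2, the formulas (10) are equivalent to

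$$p(T)\cdot z=-Q'(x,u)[Xz,Uz]\quad\text{for all }z\in\mathbb R^n,\qquad De=0.\tag{11}$$

The next proposition is the core of the proof. It makes no use of the structure of the terminal constraints.

**Proposition 6.1** *Let $(\bar x,\bar u)$ be a local minimizer of (OCTCC), and put $\bar z:=\bar x(T)$ and $(p,\rho):=\Pi(\bar x,\bar u)$.*

1. *The pair $(p,\rho)$ satisfies (8) at $(\bar x,\bar u)$.*
2. *Subject to $F(z)\in\Omega$, the point $\bar z$ is a local minimizer of the $C^1$ function*
$$\varphi(z):=f(z)+Q\big(\bar x+X(z-\bar z),\ \bar u+U(z-\bar z)\big),$$
*and $\nabla\varphi(\bar z)=\nabla f(\bar z)-p(T)$.*

*Proof* For the first assertion, we must show that the residuals $e$ and $\omega:=\min(\rho,s)$ vanish. Both are square integrable. Let $(w,v)$ be the trajectory generated by the feedback

$$v:=D^\dagger(\omega-Cw)-e,$$

that is, let $w$ solve $\dot w=\hat Aw+B(D^\dagger\omega-e)$ with $w(0)=0$. Since $De=0$, and thus $(D^\dagger)^\top e=0$, we have

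$$Cw+Dv=\omega,\qquad e\cdot v=-|e|^2.$$

By (5), the corrected trajectory $(\hat w,\hat v):=(w-Xw(T),\,v-Uw(T))$ satisfies $\hat w(T)=0$ and $C\hat w+D\hat v=\omega$. For $\tau\in[0,1]$, we have $\tau\omega\le\tau s\le s$. So $(\bar x,\bar u)+\tau(\hat w,\hat v)$ is feasible and has terminal state $\bar z$. Local optimality, (11), and (7) now give

$$
\begin{aligned}
0\le Q'(\bar x,\bar u)[\hat w,\hat v]&=Q'(\bar x,\bar u)[w,v]+p(T)\cdot w(T)\\
&=-\|e\|^2-\langle\rho,\omega\rangle\\
&\le-\|e\|^2-\|\omega\|^2.
\end{aligned}
$$

The last step holds pointwise, because either $\omega_j=\rho_j$ or $\rho_j>\omega_j=s_j\ge0$. Thus $e=0$ and $\omega=0$.

For the second assertion, let $F(z)\in\Omega$. By (5), the pair $(\bar x+X(z-\bar z),\,\bar u+U(z-\bar z))$ is feasible, has terminal state $z$, and has cost $\varphi(z)$. It tends to $(\bar x,\bar u)$ as $z\to\bar z$, so $\bar z$ is a local minimizer. The formula for the gradient is the first part of (11). □

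### 6.2 The main theorem

The four assertions below are Theorems 7.2, 7.3, 7.4, and 7.5 of [1], in this order.

**Theorem 6.1** *Let Assumptions 1.1 and 1.2 hold, let $(\bar x,\bar u)$ be a local minimizer of (OCTCC), and take the cones of Definition 3.1 at $\bar z=\bar x(T)$.*

1. *If $\mathrm{CQ}(\Lambda_C)$ holds, then $(\bar x,\bar u)$ is C-stationary.*
2. *If $\mathrm{CQ}(\Lambda_M)$ holds, then $(\bar x,\bar u)$ is M-stationary.*
3. *If $g,G,H$ are affine and $K$ is polyhedral, then $(\bar x,\bar u)$ is M-stationary.*
4. *If $\mathrm{CQ}(\Lambda_W-\Lambda_W)$ holds, then $(\bar x,\bar u)$ is S-stationary.*

*Proof* The pair $(p,\rho):=\Pi(\bar x,\bar u)$ satisfies (6) by construction and (8) by Proposition 6.1. For the function $\varphi$ of that proposition, equation (3) is exactly (9). Proposition 3.1 therefore yields assertions 2, 3, and 4. Assertion 1 follows from assertion 2 because $\Lambda_M\subseteq\Lambda_C$. □

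**Example 6.1** We evaluate (10) for [1, Example 7.1]. There, $A=0$, $B=I_2$, $q=0$, $T=\ln2$, $\sigma=1$, $x_d=(1,0)$, and $u_d=0$. The minimizer is

$$\bar x_1=\tfrac13\sinh t-\cosh t+1,\qquad\bar u_1=\tfrac13\cosh t-\sinh t,\qquad\bar x_2=\bar u_2=0.$$

Lemma 4.1 gives $X(t)=(t/T)I_2$ and $U=(1/T)I_2$. Since $t(\bar x_1-1)+\bar u_1$ is the derivative of $t\bar u_1$, we obtain $p(T)=(-\bar u_1(T),0)=(\frac13,0)$. This agrees with the value found in [1] by solving the stationarity system.

## 7 Limits of Scholtes's relaxation scheme

For $\alpha>0$, let $(\mathrm{OCTCC}(\alpha))$ arise from (OCTCC) by replacing $G(x(T))\cdot H(x(T))=0$ with

$$G_i(x(T))H_i(x(T))\le\alpha,\qquad i=1,\dots,k.$$

Let $(x,u)$ be feasible for this problem, put $z:=x(T)$, and abbreviate $G_i:=G_i(z)$ and $H_i:=H_i(z)$. By the computation in Remark 5.1, $(x,u)$ is a KKT point if and only if there are a solution $(p,\rho)$ of (6) and (8), a vector $\lambda\in N_K(g(z))$, and nonnegative vectors $\beta,\gamma,\xi\in\mathbb R^k$ with

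$$
\begin{gathered}
\beta_iG_i=\gamma_iH_i=\xi_i(G_iH_i-\alpha)=0\quad\text{for all }i,\\
p(T)=\nabla f(z)+\nabla F(z)^\top\eta.
\end{gathered}\tag{12}
$$

Here $\eta=(\lambda,\mu,\nu)$ contains the customary combined multipliers $\mu_i:=\beta_i-\xi_iH_i$ and $\nu_i:=\gamma_i-\xi_iG_i$, cf. [7, 16]. The first line of (12) gives

$$\mu_iG_i=-\xi_iG_iH_i=\nu_iH_i,\qquad\mu_i\nu_i=\beta_i\gamma_i+\xi_i^2G_iH_i\ge0.\tag{13}$$

In other words, $\eta\in\mathcal W(F(z))\cap\Sigma_C$. These two identities take the place of the analysis of active index sets in [1, Section 8].

**Theorem 7.1** *Let Assumptions 1.1 and 1.2 hold. Let $\alpha^r>0$ tend to zero, let $(x^r,u^r)$ be a KKT point of $(\mathrm{OCTCC}(\alpha^r))$, and suppose that $u^r\to\bar u$ in $L^2(0,T)^m$. Let $\bar x$ be the state belonging to $\bar u$. Then $(\bar x,\bar u)$ is feasible for (OCTCC). If $\mathrm{CQ}(\Lambda_C)$ holds at $\bar z:=\bar x(T)$, then $(\bar x,\bar u)$ is C-stationary.*

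*Proof* We have $x^r\to\bar x$ in $H^1$ and $z^r:=x^r(T)\to\bar z$. Feasibility follows by passing to the limit in the constraints.

Let $p^r,\rho^r,\eta^r$ be multipliers for $(x^r,u^r)$. Identity (7), with $e=0$ and $(w,v)=(Xz,Uz)$, shows that they satisfy (11). Hence

$$(p^r,\rho^r)=\Pi(x^r,u^r)\to\Pi(\bar x,\bar u)=:(p,\rho).$$

The limit satisfies (6) by construction. It also satisfies (8), since the pointwise minimum is Lipschitz continuous on $L^2$. By (12) and (13),

$$\eta^r\in\mathcal W(F(z^r))\cap\Sigma_C,\qquad\nabla F(z^r)^\top\eta^r\to p(T)-\nabla f(\bar z).$$

Lemma 3.1 now yields (9) with some $\eta\in\Lambda_C$. □

**Remark 7.1** Theorem 7.1 contains [1, Theorem 8.1]. That result takes $K$ to be the nonpositive orthant and relies on the Mangasarian–Fromovitz type condition $\mathrm{CQ}(\Lambda_W)$, which implies $\mathrm{CQ}(\Lambda_C)$.

## References

1. Benita, F., Mehlitz, P.: Optimal control problems with terminal complementarity constraints. Preprint 2016-08, TU Bergakademie Freiberg
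2. Benita, F., Mehlitz, P.: Optimal control problems with terminal complementarity constraints. SIAM J. Optim. 28(4), 3079–3104 (2018)
3. Benita, F., Mehlitz, P.: Solving optimal control problems with terminal complementarity constraints via Scholtes' relaxation scheme. Comput. Optim. Appl. 72 (2019), doi:10.1007/s10589-018-0050-y
4. Clarke, F., de Pinho, M.R.: Optimal control problems with mixed constraints. SIAM J. Control Optim. 48(7), 4500–4524 (2010)
5. Harder, F.: A new elementary proof for M-stationarity under MPCC-GCQ for mathematical programs with complementarity constraints. J. Nonsmooth Anal. Optim. 2, 6903 (2021)
6. Hestenes, M.R.: Calculus of Variations and Optimal Control Theory. Wiley, New York (1966)
7. Hoheisel, T., Kanzow, C., Schwartz, A.: Theoretical and numerical comparison of relaxation methods for mathematical programs with complementarity constraints. Math. Program. 137, 257–288 (2013)
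8. Kalman, R.E., Ho, Y.C., Narendra, K.S.: Controllability of linear dynamical systems. Contrib. Differential Equations 1, 189–213 (1963)
9. Kanzow, C., Schwartz, A.: Mathematical programs with equilibrium constraints: enhanced Fritz John-conditions, new constraint qualifications, and improved exact penalty results. SIAM J. Optim. 20(5), 2730–2753 (2010)
10. Luo, J., Chen, X.: An optimal control problem with terminal stochastic linear complementarity constraints. arXiv:2208.07516
11. McShane, E.J.: The Lagrange multiplier rule. Amer. Math. Monthly 80, 922–925 (1973)
12. Mehlitz, P.: Asymptotic stationarity and regularity for nonsmooth optimization problems. J. Nonsmooth Anal. Optim. 1, 6575 (2020)
13. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation I, II. Springer, Berlin (2006)
14. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
15. Scheel, H., Scholtes, S.: Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. Math. Oper. Res. 25, 1–22 (2000)
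16. Scholtes, S.: Convergence properties of a regularization scheme for mathematical programs with complementarity constraints. SIAM J. Optim. 11, 918–936 (2001)
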